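# Polynomial-Time Decentralized Planning with Private Observations and Submodular Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that receive private signals about a common environment must plan over exponentially many histories, and optimal planning for them is NEXP-hard. Submodular rewards give greedy planning a guarantee of 50%, but under partial observability each greedy step is itself intractable. We show that submodularity also yields efficiency. Our model has any number of agents, an arbitrary hidden Markov environment that they do not affect, and local states that are either reset at bounded intervals or observed and rapidly mixing. Without communicating, the agents earn $1-1/e-\epsilon$ times the value of the best history-dependent joint policy. For the target rewards used in security games and sensor networks, each agent computes each action in expected polynomial time for fixed $\epsilon$. For arbitrary monotone submodular rewards, the time is polynomial when action sets have bounded size and quasi-polynomial otherwise. The ratio is optimal for polynomial time unless NP = RP.

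## 1 Introduction

Teams that track targets or patrol a network seldom observe the state of the world. Each member has its own noisy evidence, and its best action depends on what its teammates have probably seen. Decentralized POMDPs (Dec-POMDPs) represent these problems but are NEXP-hard (Bernstein et al. 2002). Kumar, Varakantham, and Kumar (2017) showed that, with independent transitions and observations (TOI) and submodular rewards, choosing policies greedily achieves half of the optimum. They also noted the obstacle to using this result: every greedy step must solve a POMDP optimally. When signals concern a shared hidden state, the state of that POMDP includes the histories of the other agents.

Later work has not removed this obstacle. Chen et al. (2026) obtain the ratio 1/2 efficiently for independent agents that observe their states. Zolfimoselo, Geroliminis, and Kamgarpour (2026) treat trajectory rewards under curvature assumptions. Liu and Zhang (2023) plan in quasi-polynomial time under information sharing and observability assumptions. Continuous greedy (Calinescu et al. 2011) achieves $1-1/e$, but here it needs a variable for every history. Rounding a centralized solution cannot preserve its value, because correlated private information can separate the centralized and decentralized optima by a factor of order $\sqrt n$ for $n$ agents (Fujii 2025). We know of no earlier polynomial-time algorithm with an absolute constant ratio, even for stationary sensors.

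This paper makes the following contributions:

- We construct a $(1-1/e-\epsilon)$-optimal joint policy through rounds of simultaneous updates. The number of rounds is logarithmic in the number of actions of one agent. It does not depend on the horizon or on the numbers of agents, states and histories.
- We show that an agent can sample its action from this policy exactly, without constructing the policy. For target rewards, each round multiplies the work by only a constant, so the total is polynomial.
- We extend the result from local states that are reset to local states that mix. We also verify that the ratio is optimal and that exact planning remains NEXP-hard.

Several ingredients have precedents. Our update is a damped form of proportional response (Wu and Zhang 2007) and of expectation-maximization for Dec-POMDPs (Kumar, Zilberstein, and Toussaint 2015). Parallel versions of continuous greedy use a number of rounds polylogarithmic in the ground set (Balkanski, Rubinstein, and Singer 2019; Ene, Nguyen, and Vladu 2019), but our ground set is exponential. Recursive simulation has been used for nested beliefs (Doshi and Gmytrasiewicz 2009) and for stochastic programs (Cetin, Chen, and Goldberg 2025; Zhang and Jaillet 2025). The closest sampling techniques come from local algorithms for matching. Kapralov et al. (2020) control a recursion of logarithmic depth by stopping tests early, and Cohen and Roghani (2026) combine recursive rejection sampling with Bernoulli factories. We use the Bernoulli race of Dughmi et al. (2017).

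## 2 Background

### 2.1 TOI-Dec-POMDP with a Hidden Global State

The model has the following components.

- There are $n$ agents, each with $m\ge2$ actions. The horizon $H$ is divided into consecutive *shifts* of at most $D$ steps.
- The global state $u_h$ follows a finite Markov chain that the agents do not affect. At step $h$, agent $i$ receives a signal drawn from $G_i(\cdot\mid u_h)$. Signals are independent given the chain. The *scenario* $\xi$ consists of all global states and signals.
- Agent $i$ has a local state $s$, which may be hidden, and a local observation $o$. At the first step of a shift, $(s,o)$ is drawn afresh from a given distribution. At other steps it is drawn from a kernel $P_i$, given the agent's previous local state and action. Local noise is independent across agents and steps, and independent of $\xi$.
- Each agent acts after seeing its signal and local observation. The team earns $R(u_h,X)$, where $X=\{(i,s_i,a_i):i\le n\}$. Rewards are not observed.

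All tables, and $R$, may depend on the step. Probabilities are rational and given explicitly. We write $N$ for the input size, with $H$ in unary. We assume neither mixing nor observability of the global chain, so arbitrarily old signals can matter.

A policy may use the agent's entire history. We write $\mathrm{val}(\pi)$ for the expected total reward of a joint policy and $\mathrm{OPT}$ for its maximum.

### 2.2 Monotone Submodularity and Target Rewards

Let $\mathcal{SA}$ be the set of *elements* $\sigma=(i,s,a)$. As in Kumar, Varakantham, and Kumar (2017), the reward is defined on all subsets of $\mathcal{SA}$. We often suppress $u$, and write $R(\sigma\mid X)=R(X\cup\{\sigma\})-R(X)$.

**Definition 1.** *The reward is **monotone submodular** if $R(\sigma\mid X)\ge R(\sigma\mid Y)\ge0$ whenever $X\subseteq Y$.*

Throughout, $R$ is monotone submodular, can be evaluated in polynomial time, and satisfies $R(\emptyset)=0$.

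**Definition 2.** *The reward is a **target reward** if the input lists targets $b$, weights $w_b(u)\ge0$ and contributions $c_b(u,\sigma)\in[0,1]$ such that, for every $X$ with one element per agent,*

$$\sum_b w_b\Big(1-\prod_{\sigma\in X}(1-c_b(\sigma))\Big)\le R(X)\le\sum_b w_b\min\Big(1,\sum_{\sigma\in X}c_b(\sigma)\Big).\tag{1}$$

This includes weighted coverage and detection by sensors of unequal reliability. It also includes Equation 3 of Kumar, Varakantham, and Kumar (2017), which sums nondecreasing concave functions $f$ of the number $k$ of agents at each target. Indeed, if $f(0)=0$, $\Delta_j=f(j)-f(j-1)$ for $j\le n$ and $\Delta_{n+1}=0$, then

$$f(k)=\sum_{j=1}^n j(\Delta_j-\Delta_{j+1})\min(1,k/j).$$

## 3 Submodular Planning with a Hidden Global State

**Theorem 1.** *For every $\epsilon\in(0,1)$, there is a randomized algorithm that chooses an agent's actions from the model and that agent's own history. If all agents run it with independent randomness, the joint policy has value at least $(1-1/e-\epsilon)\mathrm{OPT}$. At every possible history, the expected time per action is*

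*(a) $m^{\mathrm{poly}(D/\epsilon)}\,N^{O(1)}$ for target rewards;*

*(b) $m^{\mathrm{poly}(D/\epsilon)}\,n^{O(D\epsilon^{-2}\log m)}\,N^{O(1)}$ for all monotone submodular rewards.*

The proof has three steps.

**Step 1:** We define an update on all histories, driven by decreasing prices, and bound the value of the resulting policy (Section 3.1).

**Step 2:** We construct suitable prices for both reward classes (Sections 3.2 and 3.3).

**Step 3:** We sample from the policy at a single history (Section 4).

A *node* $v$ of an agent consists of all its signals so far, together with its local observations and actions in the current shift. We consider only nodes that have positive probability under uniformly random actions.

Some optimal joint policy $x^*$ chooses a deterministic action $a^*(v)$ at each node. To see this, take any optimal policy and any shift. Fix the policy's randomness and the local noise of earlier shifts at values that maximize this shift's expected reward. Each agent's earlier history is then a function of its signals. The resulting rules can be chosen separately for each shift.

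A *subpolicy* $x$ assigns numbers $x(v,a)\ge0$ with $\sum_a x(v,a)\le1$. With the remaining probability, the agent withdraws until the shift ends. Withdrawal is used only in the analysis. Let $\mu^x(\xi,h,\sigma)$ be the probability, given $\xi$, that element $\sigma$ is played at step $h$. A *price* is a nonnegative function $p(\xi,h,\sigma)$, and we write

$$\langle p,x\rangle=\mathbb E_\xi\sum_{h,\sigma}p(\xi,h,\sigma)\,\mu^x(\xi,h,\sigma).$$

Given a node, the scenario and the agent's local state are independent, and their laws do not depend on the subpolicy. This is because the probability of the agent's past actions is a factor determined by the node.

For a price $p^t$ and subpolicy $x^t$, let $Q^t(v,a)$ be the expected price collected by the agent from node $v$ to the end of the shift, when it plays $a$ and then follows $x^t$. Let $V^t(v)=\sum_a x^t(v,a)Q^t(v,a)$.

### 3.1 Reweighting against Decreasing Prices

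Set

$$K=\lceil5/\epsilon\rceil,\quad\delta=\frac1K,\quad L=2DK\lceil\log_2m\rceil,\quad T=KL,$$

$$\alpha=\frac{\delta}{D\,2^{D+2}},\qquad\psi(r)=\frac{1+r}{2+\alpha r}.$$

For $r\ge0$, the function $\psi$ is increasing and takes values in $[1/2,1/\alpha]$. Algorithm 1 has $K$ *phases* of $L$ rounds. It defines our policy but is never run in full.

> **Algorithm 1: REWEIGHT**
>
> For $t=1,\dots,T$, at all nodes $v$ and actions $a$:
> 1. If $t$ begins a phase, set $x^t(v,a)=1/m$. Otherwise set $x^t(v,a)=x^{t-1}(v,a)\,\psi^{t-1}(v,a)$.
> 2. Set $\pi^t(v,a)=x^t(v,a)/\sum_{a'}x^t(v,a')$.
> 3. Form $p^t$ from $x^1,\dots,x^t$, as in Section 3.2 or 3.3.
> 4. Set $\psi^t(v,a)=\psi\big(Q^t(v,a)/V^t(v)\big)$, or $1$ if $V^t(v)=0$.
>
> **Return** the joint policy $\bar\pi$ in which each agent independently draws $t$ uniformly from $\{1,\dots,T\}$ and follows $\pi^t$.

All entries of $x^t$ are positive. If $x^t$ is a subpolicy and $V^t(v)>0$, then $\psi(r)\le(1+r)/2$ gives

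$$\sum_a x^t(v,a)\psi^t(v,a)\le\tfrac12\Big(\sum_a x^t(v,a)+1\Big)\le1.$$

Thus every update yields a subpolicy, and $\pi^t\ge x^t$. Within a phase, an entry starts at $1/m$ and would still be at most 1 after a final update. Hence

$$\sum_{t\text{ in the phase}}\ln\psi^t(v,a)\le\ln m.\tag{2}$$

**Proposition 1.** *For $d\le D$ and $r_1,\dots,r_d>0$,*

$$\prod_k\frac1{r_k}\ge(1-\delta)\Big(1-2\sum_k\ln\psi(r_k)\Big).$$

**Proof.** Suppose that every $r_k\le2^{D+2}$. Then $\psi(r_k)\ge2\sqrt{r_k}/(2+\delta/D)$, so $1/r_k\ge e^{-\delta/D}\psi(r_k)^{-2}$. Multiply these bounds and use $e^y\ge1+y$.

Otherwise, some $\psi(r_k)\ge\psi(2^{D+2})\ge2^D$. The other factors are at least $1/2$, so $\prod_k\psi(r_k)\ge2$ and the right side is negative. ■

The next proposition shows that a phase does nearly as well as the optimal policy does at the phase's final prices.

**Proposition 2.** *Suppose $p^1\ge p^2\ge\cdots$ pointwise. For a phase ending in round $t_1$,*

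$$\frac1L\sum_{t\text{ in the phase}}\langle p^t,x^t\rangle\ge(1-\delta)^2\langle p^{t_1},x^*\rangle.$$

**Proof.** Let $r^t(v)=Q^t(v,a^*(v))/V^t(v)$. Start at the first node of each agent and shift. Substitute $V^t(v)=Q^t(v,a^*(v))/r^t(v)$, expand $Q^t$ into the expected current price plus the expected $V^t$ of the next node, and repeat to the end of the shift. This gives

$$\langle p^t,x^t\rangle\ge\mathbb E_{x^*}\sum_{i,h}p^t(\xi,h,\sigma_{i,h})\prod_{v\in\mathrm{path}(i,h)}\frac1{r^t(v)}.\tag{3}$$

Here $\sigma_{i,h}$ is the element played by $i$ at step $h$, and $\mathrm{path}(i,h)$ lists its at most $D$ nodes from the start of the shift through $h$.

If $Q^t(v,a^*(v))=0$, we stop the expansion and use $V^t(v)\ge0$. Since $x^t$ is positive, all prices that $x^*$ meets from $v$ onward in that shift are then zero. The corresponding terms in (3) are read as zero.

Now fix an outcome of positive probability and a term with $p^{t_1}(\xi,h,\sigma_{i,h})>0$. All its ratios are positive and finite throughout the phase. By Proposition 1 and (2), the average of its product over the phase is at least

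$$(1-\delta)\Big(1-\frac{2D\ln m}{L}\Big)\ge(1-\delta)^2.$$

Use $p^t\ge p^{t_1}$ in (3) and average over $t$. ■

**Definition 3.** *Prices are **admissible** if they are nonincreasing in $t$ and there are numbers $\Phi^0=0,\Phi^1,\dots,\Phi^T$ such that*

- *(P1) $\Phi^t-\Phi^{t-1}\ge\langle p^t,x^t\rangle/T$ for all $t\ge1$;*
- *(P2) $\langle p^t,x^*\rangle\ge\mathrm{OPT}-\Phi^t$ for all $t\ge1$;*
- *(P3) $\mathrm{val}(\bar\pi)\ge\Phi^T-2\delta\,\mathrm{OPT}$.*

**Proposition 3.** *With admissible prices, $\mathrm{val}(\bar\pi)\ge(1-1/e-\epsilon)\mathrm{OPT}$.*

**Proof.** Let $\theta=\delta(1-\delta)^2$. By (P1), Proposition 2 and (P2),

$$\Phi^{kL}-\Phi^{(k-1)L}\ge\theta\,(\mathrm{OPT}-\Phi^{kL})$$

for every phase $k$. Therefore $\mathrm{OPT}-\Phi^T\le(1+\theta)^{-K}\mathrm{OPT}$. Since $K\ln(1+\theta)\ge(1-\delta)^3\ge1-3\delta$, we have $(1+\theta)^{-K}\le1/e+3\delta$. Now apply (P3) and $5\delta\le\epsilon$. ■

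### 3.2 Prices for Target Rewards

For a scenario $\xi$, step $h$ and target $b$, define the *loads*

$$z^t=\frac1T\sum_\sigma c_b(\sigma)\mu^{x^t}(\xi,h,\sigma),\qquad Z^t=\sum_{j\le t}z^j.$$

Continuous greedy would discount a target by $e^{-Z}$. That discount can fall by an unbounded factor in one round, which would make our sampler slow. We use instead

$$\rho(Z)=\Big(\frac K{K+Z}\Big)^K,\qquad\phi(Z)=\int_0^Z\rho=\frac{1-(1+Z/K)^{-(K-1)}}{1-\delta}.$$

Since $(1+Z/K)^{-(K-1)}\ge\rho(Z)\ge e^{-Z}$,

$$1-\rho(Z)\le1-e^{-Z}\le\phi(Z)\le\frac{1-e^{-Z}}{1-\delta}.\tag{4}$$

**Proposition 4.** *For target rewards, the prices $p^t(\xi,h,\sigma)=\sum_b w_bc_b(\sigma)\rho(Z^t(\xi,h,b))$ are admissible.*

**Proof.** Loads increase, so prices do not. Let $\Phi^t=\mathbb E_\xi\sum_{h,b}w_b\phi(Z^t)$. Property (P1) follows from $\phi(Z^t)-\phi(Z^{t-1})\ge z^t\rho(Z^t)$.

For (P2), let $C$ be the total contribution to target $b$ at step $h$ in a run of $x^*$. By (4),

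$$\rho(Z^t)\,C\ge\min(1,C)-(1-\rho(Z^t))\ge\min(1,C)-\phi(Z^t).$$

Multiply by $w_b$, sum, take expectations and use the upper bound in (1).

For (P3), the agents following $\bar\pi$ are independent given $\xi$. Let $\zeta_i$ be the expected contribution of agent $i$ to $b$ at step $h$. Since $\pi^t\ge x^t$, we have $\sum_i\zeta_i\ge Z^T$. The expected term for $b$ in the lower bound of (1) is

$$w_b\Big(1-\prod_i(1-\zeta_i)\Big)\ge w_b(1-e^{-Z^T})\ge(1-\delta)w_b\phi(Z^T).$$

Thus $\Phi^T\le\mathrm{val}(\bar\pi)/(1-\delta)\le\mathrm{val}(\bar\pi)+2\delta\,\mathrm{OPT}$. ■

### 3.3 Prices for General Submodular Rewards

Fix $\xi$ and $h$. Select each pair of an agent $i$ and a round $j$ independently with probability $1/T$. For each selected pair, run an independent copy of agent $i$ under $\pi^j$ in scenario $\xi$, from the start of the shift through step $h$. Let $X^t$ be the set of elements played at step $h$ by the copies with $j\le t$. Define

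$$g^t(\xi,h,\sigma)=\mathbb E\,R(\sigma\mid X^t).$$

In particular, $g^0(\xi,h,\sigma)=R(u_h,\{\sigma\})$.

**Proposition 5.** *The prices $p^t=(\delta/n)g^0+(1-\delta/n)g^t$ are admissible.*

**Proof.** By submodularity, $g^t$ is nonincreasing in $t$. So is $p^t$, and $p^t\ge g^t$. Let

$$F^t=\mathbb E\sum_hR(u_h,X^t),\qquad\Phi^t=F^t+\delta\,\mathrm{OPT}\cdot t/T.$$

For (P1), add the copies of round $t$ one at a time. Given $\xi$, each new element is independent of the set preceding it, and that set is contained in $X^t$. Hence

$$F^t-F^{t-1}\ge\langle g^t,\pi^t\rangle/T\ge\langle g^t,x^t\rangle/T.$$

An agent acting alone earns at most $\mathrm{OPT}$, so $\langle g^0,x^t\rangle\le n\,\mathrm{OPT}$. Together these give (P1).

For (P2), let $X^*$ be the set played by $x^*$, drawn independently of $X^t$ given $\xi$. Take expectations in $R(X^*)\le R(X^t)+\sum_{\sigma\in X^*}R(\sigma\mid X^t)$ and sum over steps. This gives $\mathrm{OPT}\le F^t+\langle g^t,x^*\rangle$.

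For (P3), take the agents in turn and replace all copies of each by one copy following $\bar\pi$. Let $Y$ be the set supplied by the other agents, and let $\sigma^j$ be this agent's element under $\pi^j$. By submodularity, the old copies add at most $T^{-1}\sum_j\mathbb E\,R(\sigma^j\mid Y)$ in expectation. The new copy adds exactly this amount. Hence $\mathrm{val}(\bar\pi)\ge F^T$. ■

## 4 Approach

An agent needs only one sample from $\pi^t$ at its current node. We obtain it through coins whose biases are the updates of Algorithm 1, without ever computing those biases.

An *operation* is a nonrecursive calculation or random draw that takes expected time polynomial in $N$, $D$ and $K$. *Work* is the number of operations. Every recursive call uses fresh randomness.

### 4.1 Races and Staged Rejection

**Definition 4.** *A **sampler of cost $\kappa$** for a number $q>0$ consists of a known rational $M\ge q$ and an experiment that succeeds with probability $q/M$. The experiment uses at least one operation and has expected work at most $\kappa q/M$. For $q=0$, we require $M=0$ and run no experiment.*

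Cost therefore measures work per success. Multiplying $q$ by a known constant changes only $M$, and a known number has a sampler of cost 1. The following is the Bernoulli race (Dughmi et al. 2017), with this accounting.

**Proposition 6.** *Given samplers of cost $\kappa$ for polynomially many numbers $q_k$, not all zero, one can draw $k$ with probability $q_k/\sum_l q_l$ in expected work at most $2\kappa$.*

**Proof.** Draw $k$ with probability proportional to $M_k$ and run its experiment. Repeat until one succeeds. A trial succeeds with index $k$ with probability $q_k/\sum_lM_l$. Its expected work, including the draw, is at most $2\kappa\sum_lq_l/\sum_lM_l$. Wald's identity gives the bound. ■

**Proposition 7.** *Let $q=C\sum_\omega\nu(\omega)\prod_{j=1}^t\beta_j(\omega)$, where $C>0$ is known and $\nu\ge0$. Suppose that one operation computes the total of $\nu$ and draws $\omega$ proportionally to $\nu$. Suppose also that $\beta_j(\omega)\in[\beta,1]$, and that a coin of this bias can be flipped in expected work at most $\Gamma B^{j-1}$, where $\Gamma\ge1$ and $B\ge2/\beta$. Then $q$ has a sampler of cost $3\Gamma B^{t-1}/\beta$.*

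**Proof.** Take $M=C\sum_\omega\nu(\omega)$, which is zero exactly when $q$ is. Draw $\omega$ and flip the coins in the order $j=1,\dots,t$. Fail at the first tails.

Let $P=q/M\ge\beta^t$ be the probability of success. An experiment that reaches stage $j$ succeeds with probability at least $\beta^{t-j+1}$. Stage $j$ is therefore reached with probability at most $P\beta^{-(t-j+1)}$. The expected work divided by $P$ is at most

$$\beta^{-t}+\frac{\Gamma B^{t-1}}\beta\sum_{j=1}^t(\beta B)^{-(t-j)}\le\frac{3\Gamma B^{t-1}}\beta.\qquad\blacksquare$$

Success may be very unlikely, but most failures occur at the early, cheap stages.

### 4.2 Sampling an Action

We now put the quantities of Algorithm 1 into the form required by Proposition 7.

**Policy factors.** Let $t_0$ be the first round in the phase of $t$. For any $d\le D$ node-action pairs,

$$\prod_{k=1}^d m\,x^t(v_k,a_k)=\alpha^{-D(t-t_0)}\prod_{j=t_0+1}^t\Big[\alpha^{D-d}\prod_{k=1}^d\alpha\,\psi^{j-1}(v_k,a_k)\Big].\tag{5}$$

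The bracket is the *policy factor* of stage $j$, and it lies in $[(\alpha/2)^D,1]$. For $j\le t_0$, the policy factor is 1.

**Price factors.** Both price systems have the form

$$p^t(\xi,h,\sigma)=\sum_b\nu_b(h,u_h,\sigma)\prod_{j=1}^t\gamma_j,\tag{6}$$

where the tables $\nu_b$ can be computed directly.

For target rewards, take $\nu_b=w_bc_b(\sigma)\rho(Z^1)$. The first subpolicy is uniform, so $Z^1$ depends only on $(h,u_h,b)$ and is found by forward recursion. Take $\gamma_1=1$ and, for $j\ge2$,

$$\gamma_j=\Big(\frac{K+Z^{j-1}}{K+Z^j}\Big)^K.$$

If $j$ begins a phase, then $z^j=z^1$. Otherwise $x^j\le x^{j-1}/\alpha$, so $z^j\le\alpha^{-D}z^{j-1}$. In both cases $z^j\le\alpha^{-D}Z^{j-1}$. Hence

$$\gamma_j\ge(1+\alpha^{-D})^{-K}\ge(\alpha/2)^{DK}.$$

This bound does not depend on $n$ or $m$.

For general rewards, use a single index $b$ with $\nu_b=g^0$. Where $g^0>0$, take $\gamma_j=1$ for $j<t$ and $\gamma_t=p^t/g^0\in[\delta/n,1]$.

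**Base weights.** Averaging over uniform actions and multiplying by (5) converts probabilities under the uniform policy into probabilities under $x^t$. We use this for four quantities.

- For $x^t(v,a)$, use (5) with $d=1$ and a single outcome $\omega$.
- For $z^t(\xi,h,b)$, an outcome $\omega$ is an agent and its local trajectory from the start of the shift through $h$, ending in an element $\sigma$. Its weight is its probability under uniform actions, times $c_b(\sigma)/T$. Only policy factors occur.
- For $V^t(v)$, an outcome consists of a scenario, a local trajectory from $v$ through some step $h'$ of the same shift, and an index $b$. If the trajectory ends in $\sigma$, its weight is the conditional probability of the scenario and trajectory given $v$, under uniform actions, times $\nu_b(h',u_{h'},\sigma)$. Each stage has a policy factor and a price factor.
- For $Q^t(v,a)$, do the same, but fix the first action to $a$ and omit that pair from (5).

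Each base weight can be totaled and sampled in one operation. For $V^t$ and $Q^t$, filtering and forward recursion give the law of $(u_{h'},\sigma)$ given $v$, for every $h'$. Draw $(h',u_{h'},\sigma,b)$ from the resulting polynomial-size table. Complete the global and local paths by backward sampling, and then draw the remaining signals given the global path. For $z^t$, only the local path is needed. All nodes encountered have positive probability.

Define the following constants.

| Reward class | $\beta$ | $\Lambda$ |
|---|---|---|
| Target | $(\alpha/2)^{D(K+1)}$ | $K$ |
| General | $(\alpha/2)^D\delta/n$ | $nD$ |

The product of the factors at any stage is at least $\beta$. Let $B=103\Lambda D/\beta^2$.

**Proposition 8.** *For every round $t$, node $v$ and action $a$, one can flip a coin of bias $\alpha\psi^t(v,a)$ in expected work at most $B^t$. The same bound holds for drawing an action from $\pi^t(v,\cdot)$.*

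**Proof.** We use induction on $t$. Assume the claim for all earlier rounds, which is vacuous when $t=1$.

*Policies and loads.* For $j\le t$, a coin for the policy factor of stage $j$ uses at most $D$ coins from round $j-1$ and one coin of known bias. Its expected work is at most $2DB^{j-1}$. By Proposition 7, $x^j(v,a)$ and $z^j$ have samplers of cost $6DB^{j-1}/\beta$. A race among the $m$ numbers $x^j(v,\cdot)$ draws from $\pi^j$ in expected work at most $12DB^{j-1}/\beta\le B^j$.

*Prices.* For target rewards and $j\ge2$, run $K$ independent races among the numbers $K,z^1,\dots,z^j$. Return heads if $z^j$ never wins. The bias is exactly $\gamma_j$.

For general rewards, only stage $j=t$ needs a price coin. Generate $X^t$ as in Section 3.3. There are at most $n$ copies in expectation, and each needs at most $D$ actions and $D$ local draws. Return heads with probability

$$\frac\delta n+\Big(1-\frac\delta n\Big)\frac{R(\sigma\mid X^t)}{R(\{\sigma\})}.$$

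The bias is exactly $\gamma_t$. In both cases, the price coin of stage $j$ takes expected work at most $15\Lambda DB^{j-1}/\beta$.

*Values.* A stage passes if its policy coin and price coin both show heads. Proposition 7, with $\Gamma=17\Lambda D/\beta$, gives samplers for $Q^t(v,a)$ and $V^t(v)$ of cost $51\Lambda DB^{t-1}/\beta^2$.

*Update.* If $V^t(v)=0$, its sampler has $M=0$ and we flip a coin of bias $\alpha$. Otherwise, race $2V^t(v)$ against $\alpha Q^t(v,a)$. Return heads if the second wins. If the first wins, return heads with probability $\alpha/2$. The bias is

$$\frac{\alpha Q^t(v,a)+\alpha V^t(v)}{2V^t(v)+\alpha Q^t(v,a)}=\alpha\psi^t(v,a).$$

The expected work is at most $102\Lambda DB^{t-1}/\beta^2+1\le B^t$. ■

**Proof of Theorem 1.** Each agent draws its round $t$ once and uses Proposition 8 at every step. The joint policy is exactly $\bar\pi$, so Propositions 3–5 give the value bound. Each action takes expected work at most $B^T$, where $T=O(DK^2\log m)$.

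For target rewards, $\log B=O(DK(D+\log K))$, and so

$$B^T=m^{O(D^2K^3(D+\log K))}.$$

For general rewards, $B=n^3\,2^{O(D(D+\log K))}$, which gives (b). ■

## 5 Consequences and Limits

### 5.1 Security Games and Sensor Networks

Both benchmark domains of Kumar, Varakantham, and Kumar (2017) reward the number of agents assigned to each target. Theorem 1(a) applies to their versions in which threats or target positions are hidden and each agent receives private alerts. Patrols may move stochastically within shifts of bounded length. Stationary sensors have $D=1$, and any number of them may cover the same target.

Signals about the global state must not depend on actions. This excludes the variant of Nair et al. (2005), in which a sensor observes only the area it scans.

### 5.2 Local Dynamics without Resets

Resets are unnecessary when local states are observed and mix quickly. An example is a camera with a bounded number of orientations, which can stay still or turn one notch per step.

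**Theorem 2.** *Suppose that local states are never reset, that each agent observes its local state, and that the kernels $P_i$ do not depend on the step. Suppose that $d$ uniformly random actions take an agent from any local state to any local state with probability at least $\eta>0$. Then Theorem 1 holds with $D=O\big(d\log(2/\epsilon)/(\eta\epsilon)\big)$ in the running times. The agents share one random integer, drawn before execution.*

**Proof.** In this proof, let $\delta=\epsilon/4$, $\tau=d\lceil\ln(1/\delta)/\eta\rceil$ and $W=\lceil2\tau/\delta\rceil$. Let $\lambda_i$ be the stationary distribution of agent $i$ under uniform actions. Every row of the $d$-step kernel dominates $\eta\lambda_i$. After $\tau$ uniform actions, the law of the state therefore dominates $(1-(1-\eta)^{\tau/d})\lambda_i\ge(1-\delta)\lambda_i$.

We use the following standard fact. If a random set contains each element of a fixed set $X$ with probability at least $1-\delta$, its expected reward is at least $(1-\delta)R(X)$. To see this, order $X$ and credit each retained element with its marginal value over all its predecessors in $X$.

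Draw an offset $k$ uniformly modulo $W$. Define a model $\mathcal M_k$ that resets the local states to $\lambda_i$ at every step $h>\tau$ with $h\equiv k\pmod W$. It pays nothing in the $\tau$ steps before each reset. Its shifts have length at most $2W$.

First, we bound its optimum. Each agent simulates a phantom that follows an optimal policy of the original model on the agent's real signals. In the first shift, the agent and its phantom coincide. After a reset, the agent acts uniformly until their states meet. For the rest of the shift, it copies the phantom's actions and uses its own transitions to advance the phantom.

Equivalently, we may draw the phantom's whole trajectory and an independent uniform walk, and switch from the walk to the phantom when they meet. Given the scenario and all phantom trajectories, an agent fails to meet its phantom within $\tau$ steps with probability at most $(1-\eta)^{\tau/d}\le\delta$. A fixed step is unpaid or among the first $\tau$ steps after a reset for at most a fraction $2\tau/W\le\delta$ of offsets. Hence

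$$\mathbb E_k\,\mathrm{OPT}(\mathcal M_k)\ge(1-\delta)^2\mathrm{OPT}.$$

Second, apply Theorem 1 to $\mathcal M_k$ with accuracy $\delta$. Run that policy in the original model, but act uniformly in the unpaid steps. Given the scenario and the rounds drawn by the agents, the local states at each reset time are independent, with laws dominating $(1-\delta)\lambda_i$. We can therefore couple each shift with a run in $\mathcal M_k$ so that, conditionally on that run, each agent reproduces its paid steps with probability at least $1-\delta$. The value is at least

$$(1-\delta)^3(1-1/e-\delta)\mathrm{OPT}\ge(1-1/e-\epsilon)\mathrm{OPT}.\qquad\blacksquare$$

### 5.3 Hardness

Two adaptations of known reductions put these guarantees in context.

**Proposition 9.** *Consider target rewards with $D=1$.*

*(a) For fixed $\epsilon>0$, no algorithm with expected polynomial time per action guarantees $(1-1/e+\epsilon)\mathrm{OPT}$, unless NP = RP.*

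*(b) Computing $\mathrm{OPT}$ is NEXP-hard with two agents.*

**Proof.** (a) It is NP-hard to distinguish set systems in which some $n$ sets cover everything from those in which any $n$ sets cover at most a fraction $1-1/e+\epsilon/2$ (Feige 1998). Let $H=1$, and let each of $n$ agents choose a set. In the first case, the supposed algorithm exceeds this fraction with probability at least $\epsilon/2$. In the second case, it never does.

(b) We use the NEXP-complete tiling problem, as Bernstein et al. (2002) do. The input has $m$ tile types, horizontal and vertical compatibility relations, a required origin tile, and $k$ in unary. The question is whether the $2^k\times2^k$ grid can be tiled.

The global chain chooses uniformly among four tests: equality, horizontal, vertical and origin. In the first three, agent 1 receives a uniform cell. Agent 2 receives the same cell, its right neighbor or its upper neighbor, respectively. In the fourth, both receive the origin. Coordinates are signaled over $2k$ steps, least significant bit first. The chain stores only the test, the current bits, a carry and an overflow flag.

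At the last step, both agents name a tile. The test accepts equal tiles, compatible tiles or two origin tiles, as appropriate. It accepts every pair after an overflow. Deterministic policies pass with probability one exactly when they describe the same valid tiling.

For each rejected pair $(a,a')$, create one unit target covered both by action $a$ of agent 1 and by action $a'$ of agent 2. For each accepted pair, create two unit targets, one for each action. These are the only rewards. Each action covers $m$ targets, so the reward is $2m$ on acceptance and $2m-1$ otherwise. Thus $\mathrm{OPT}=2m$ exactly when a tiling exists. ■

Some restriction on local dynamics is to be expected. With $n=1$ and $D=H$, the model contains all finite-horizon POMDPs with nonnegative rewards, which have no polynomial-time constant-factor approximation unless P = PSPACE (Lusena, Goldsmith, and Mundhenk 2001).

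Our exponents are large, and we make no claim about practical running times. It remains open whether the ratio $1-1/e-\epsilon$ can be achieved in polynomial time for arbitrary submodular rewards when both $n$ and $m$ grow.

## References

Balkanski, E.; Rubinstein, A.; and Singer, Y. 2019. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. In *STOC*.

Bernstein, D. S.; Givan, R.; Immerman, N.; and Zilberstein, S. 2002. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research* 27(4):819–840.

Calinescu, G.; Chekuri, C.; Pál, M.; and Vondrák, J. 2011. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing* 40(6):1740–1766.

Cetin, S.; Chen, Y.; and Goldberg, D. A. 2025. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

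Chen, W.; Qian, C.; Xing, S.; Zhou, Y.; and Crawford, V. G. 2026. Multi-agent reinforcement learning with submodular reward. arXiv:2603.06810.

Cohen, E., and Roghani, M. 2026. Optimal LCA and sublinear estimation for bipartite matching in $\Delta^{O(1/\varepsilon)}$ queries. arXiv:2611.06024.

Doshi, P., and Gmytrasiewicz, P. J. 2009. Monte Carlo sampling methods for approximating interactive POMDPs. *Journal of Artificial Intelligence Research* 34:297–337.

Dughmi, S.; Hartline, J.; Kleinberg, R.; and Niazadeh, R. 2017. Bernoulli factories and black-box reductions in mechanism design. In *STOC*.

Ene, A.; Nguyen, H. L.; and Vladu, A. 2019. Submodular maximization with matroid and packing constraints in parallel. In *STOC*.

Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* 45(4):634–652.

Fujii, K. 2025. The power of mediators: Price of anarchy and stability in Bayesian games with submodular social welfare. arXiv:2506.02655.

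Kapralov, M.; Mitrović, S.; Norouzi-Fard, A.; and Tardos, J. 2020. Space efficient approximation to maximum matching size from uniform edge samples. In *SODA*.

Kumar, A.; Zilberstein, S.; and Toussaint, M. 2015. Probabilistic inference techniques for scalable multiagent decision making. *Journal of Artificial Intelligence Research* 53:223–270.

Kumar, R. R.; Varakantham, P.; and Kumar, A. 2017. Decentralized planning in stochastic environments with submodular rewards. In *AAAI*.

Liu, X., and Zhang, K. 2023. Partially observable multi-agent reinforcement learning with information sharing. arXiv:2308.08705.

Lusena, C.; Goldsmith, J.; and Mundhenk, M. 2001. Nonapproximability results for partially observable Markov decision processes. *Journal of Artificial Intelligence Research* 14:83–103.

Nair, R.; Varakantham, P.; Tambe, M.; and Yokoo, M. 2005. Networked distributed POMDPs: A synthesis of distributed constraint optimization and POMDPs. In *AAAI*, 133–139.

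Wu, F., and Zhang, L. 2007. Proportional response dynamics leads to market equilibrium. In *STOC*.

Zhang, J., and Jaillet, P. 2025. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

Zolfimoselo, Y.; Geroliminis, N.; and Kamgarpour, M. 2026. Cooperative multi-agent reinforcement learning with submodular trajectory rewards. arXiv:2611.04774.
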